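\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\ff}{\mathbf{f}}

\begin{document}

\title{Limits of the learning phase in dense Random-Features Hopfield Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the Random-Features Hopfield Model, a network of $N$ spins trained on $P$ superpositions of $D$ hidden binary features develops attractors near the features. Replica theory predicts that this stops at the load $D/N\simeq0.138$, however large $P$ is. We determine rigorously when the limit can be lifted by a dense memory, in which the square of each rescaled pattern overlap is replaced by a fixed continuous function of polynomial growth. We consider sign patterns, fixed load, large datasets, and i.i.d.\ symmetric superposition coefficients with a finite third moment, and we measure learning by energy differences of order $P$. For Gaussian coefficients no such function improves on the Hebb rule: a feature is surrounded by a barrier only if it has one in the standard Hopfield model that stores the features directly. For every other coefficient law and every load, a suitable function surrounds all features by barriers using $P=O(N)$ patterns. The ground states can moreover be confined to arbitrarily small neighbourhoods of the features, at every load, if and only if the law is not a mixture of centred Gaussians with bounded variances. For $\pm1$ coefficients an explicit quartic energy achieves this.
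\end{abstract}

\maketitle

The standard Hopfield model (SHM) \cite{hopfield} stores binary patterns near minima of a pairwise energy. For independent patterns, the replica method puts its capacity at about $0.138$ patterns per spin \cite{ags}. It is known rigorously that extensive energy barriers surround the patterns at small load \cite{newman}, and that local minima stay away from them at large load \cite{loukianova}. Dense memories replace the quadratic energy with a steeper one and store polynomially \cite{gardner,krotov} or exponentially \cite{demircigil,ramsauer} many patterns.

Negri, Lauditi, Perugini, Lucibello and Malatesta \cite{negri} found that the pairwise network can also learn. In their Random-Features Hopfield Model (RFHM), each pattern is a thresholded combination of hidden features with Gaussian coefficients, as in the hidden-manifold model \cite{goldt1}. According to their replica calculation, the features become attractors once there are enough patterns. The required number diverges when the number of features per spin reaches the SHM capacity. They close by suggesting an extension to dense memories.

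Later work has considered sparse and binary coefficients \cite{kalaj}, and iterative training rules that stabilize features in simulations \cite{daydream,pseudo}. Dense memories have been studied for the storage of hidden-manifold patterns \cite{achilli,agliari} and for learning the pattern of a teacher network \cite{theriault}. To our knowledge, it has remained open whether a dense Hebbian memory can learn more RFHM features than a pairwise one.

Here we answer this question for all continuous separation functions of polynomial growth, in the regime of large datasets. The answer depends on the law of the coefficients (Table~\ref{tab}). For the Gaussian law of Ref.~\cite{negri}, the pairwise rule is already optimal. For any other symmetric law with a finite third moment, features can be made attractors at any load. Whether they can also dominate the landscape at any load is decided by a second criterion, which binary and Laplace coefficients satisfy and sparse Gaussian coefficients fail.

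The role of non-Gaussianity is familiar from independent component analysis (ICA) \cite{comon}. For whitened linear mixtures with as many sources as sensors, almost any non-linear Hebbian rule can extract a source \cite{hyvarinen}, and cumulant tensor methods handle more sources than sensors \cite{agj}. Our data are thresholded and not whitened, and the energy must be a sum of one term per pattern. The second criterion comes from this additivity.

\begin{table}[b]
\caption{\label{tab}Loads at which some dense Hebbian memory learns the features accurately from a large dataset. $B$ is defined before Theorem~\ref{t:ground}, and the order $B^2$ refers to large $B$ at fixed accuracy.}
\begin{ruledtabular}
\begin{tabular}{lll}
Coefficients & Barriers & Ground states\\
\hline
Gaussian ($B=1$) & as in the SHM & bounded load\\
$1<B<\infty$ & any load & up to order $B^2$\\
$B=\infty$ & any load & any load
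\end{tabular}
\end{ruledtabular}
\end{table}

\paragraph*{Model definition.}
The features $\ff_1,\dots,\ff_D$ are independent and uniform in $\{\pm1\}^N$. The patterns are
\begin{equation}
\xi_{\nu i}=\sign\Big(\frac1{\sqrt D}\sum_{k=1}^Dc_{\nu k}f_{ki}\Big),\qquad \nu=1,\dots,P,
\end{equation}
with ties broken by independent fair coins. The $c_{\nu k}$ are independent copies of a symmetric variable $c$ with $\E c^2=1$ and $\E|c|^3<\infty$. We let $N\to\infty$ at fixed load $\alpha_D=D/N$. We take $D$ even, which avoids a parity effect for lattice-valued $c$. The abbreviation w.h.p.\ means with probability tending to one.

The Hebbian memory with \emph{separation function} $\Phi$ has energy
\begin{equation}
\cH_\Phi(s)=-\sum_{\nu=1}^P\Phi\big(X_\nu(s)\big),\qquad X_\nu(s)=\frac{\bxi_\nu\cdot s}{\sqrt N}.
\end{equation}
We say that $\Phi$ has \emph{order} $p\ge2$ if it is continuous, does not depend on $N$, and satisfies $|\Phi(x)|\le C(1+|x|^p)$. Up to normalization, $\Phi=x^2$ gives the RFHM, while $x^p$ and $\max(x,0)^p$ give the memories of Ref.~\cite{krotov}. The zero-temperature dynamics flips one spin at a time to lower the energy.

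Fix a target magnetization $\mu_0\in(1/2,1)$. Let $\cC_k$ be the Hamming ball of radius $\lfloor(1-\mu_0)N/2\rfloor$ around $\ff_k$, and $\partial\cC_k$ the sphere of that radius. Let $\cO$ be the set of configurations outside all the balls $\pm\cC_k$. We measure learning by the \emph{barrier} and the \emph{gap},
\begin{align}
\Delta_\Phi&=\frac1P\Big(\min_{\partial\cC_1}\cH_\Phi-\min_{\cC_1}\cH_\Phi\Big),\\
\Gamma_\Phi&=\frac1P\Big(\min_{\cO}\cH_\Phi-\min_{\{\pm1\}^N}\cH_\Phi\Big).
\end{align}
A positive barrier signals a possibly metastable retrieval state, in the spirit of Ref.~\cite{newman}. A positive gap means that every ground state retrieves a feature.

With the feature magnetizations $\mu_k(s)=\ff_k\cdot s/N$, put
\begin{equation}
Q(s)=\sum_{k=1}^D\mu_k(s)^2-\alpha_D .
\end{equation}
The SHM that stores the features directly has energy $-NQ/2$. We write $\Delta_{\rm SHM}=\max_{\cC_1}Q-\max_{\partial\cC_1}Q$ for its barrier.

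\paragraph*{Landscape analysis.}
Let $\kappa_1^2=2/\pi$, $\kappa_*^2=1-\kappa_1^2$ and $\theta=\kappa_1/\sqrt{\alpha_D}$. In Appendix~\ref{a:get} we prove that, given typical features, the law of $X_\nu(s)$ is asymptotically that of
\begin{equation}\label{e:tilde}
\tilde X(s)=\theta\sum_{k=1}^D\mu_k(s)c_k+\kappa_*g,\qquad g\sim\mathcal N(0,1),
\end{equation}
whose variance is $1+\theta^2Q(s)$. This is a form of Gaussian equivalence \cite{goldt1,goldt2,hulu}. It holds uniformly over all $2^N$ configurations, and it keeps the non-Gaussian contribution of any features with finite magnetization. For large datasets it follows that $-\cH_\Phi/P$ is uniformly close to
\begin{equation}
u_\Phi(s)=\E\,\Phi\big(\tilde X(s)\big),
\end{equation}
under the growth conditions of Lemma~\ref{l:lln}.

The landscape is thus a linear functional of the law of $\tilde X(s)$. To favour a feature over a set of competing configurations, one must separate the law at the feature from all \emph{mixtures} of the competing laws. The results below identify when this can be done.

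\paragraph*{Feature retrieval with Gaussian coefficients.}
For Gaussian $c$, $u_\Phi(s)$ is a function of $Q(s)$ alone. The function need not be monotone, so a dense memory can select any level of the SHM energy. This freedom creates no new barrier.

\begin{theorem}\label{t:gauss}
Let $c$ be Gaussian, and fix $\alpha_D$ and $\mu_0$.

(a) Let $\Phi$ have order $p$. For every $\tau>0$ there are $\tau',\alpha_0>0$ such that, if $P\ge\alpha_0N^{p/2}$, then w.h.p.
\[
\Delta_\Phi\ge\tau\quad\Longrightarrow\quad\Delta_{\rm SHM}\ge\tau'.
\]
For $\Phi=|x|^p$ and $\Phi=\max(x,0)^p$, the statement also holds with the two barriers exchanged.

(b) If $\alpha_D\ge9$ and $\mu_0\ge0.999$, then $\Delta_{\rm SHM}=0$ w.h.p.

(c) Let $\Phi=|x|^p$ with $p>2$, and let $1\le P=o(N^{p/2})$. If $\mu_0$ is close enough to $1$, depending on $p$ and $\alpha_D$, then $\Delta_\Phi=0$ w.h.p.
\end{theorem}

The proof is in Appendix~\ref{a:gauss}. By (a), at every load and radius, the best barrier in this family survives for large datasets exactly when the SHM barrier does. The replica value $0.138$ is not used or proved here, and (b) serves only to show that the limit is finite. By (c), the usual dense memories pay for the same limit with order $N^{p/2}$ patterns instead of order $N$.

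\paragraph*{Feature retrieval with non-Gaussian coefficients.}
Any departure from the Gaussian law removes the limit. We call $\Phi$ a \emph{cosine sum} if $\Phi(x)=\sum_{l=1}^Lb_l\cos(t_lx)$, with $L$, $b_l$ and $t_l$ independent of $N$.

\begin{theorem}\label{t:wells}
Let $c$ be non-Gaussian. For all but finitely many $\mu_0\in(1/2,1)$ and every $\alpha_D>0$, there are a cosine sum $\Phi$ and $\tau,\alpha_0>0$ such that, if $P\ge\alpha_0N$, then w.h.p.
\[
\min_{\partial\cC_k}\cH_\Phi\ge\cH_\Phi(\ff_k)+\tau P\qquad\text{for all }k\le D.
\]
\end{theorem}

In particular, the dynamics started at any feature $\ff_k$ stops at a fixed point with $\mu_k\ge\mu_0$. This is the retrieval test used in the simulations of Ref.~\cite{negri}.

These attractors may be metastable. To decide when they can be ground states, call $c$ a \emph{Gaussian scale mixture} if it has the law of $\sqrt S\,g$, with $S\ge0$ independent of $g$. In that case let $B$ be the essential supremum of $S$. Otherwise put $B=\infty$. Always $B\ge1$, with equality only for the Gaussian. Coefficients that are Gaussian with probability $\rho$ and zero otherwise have $B=1/\rho$. Binary, uniform and Laplace coefficients have $B=\infty$.

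\begin{theorem}\label{t:ground}
(a) For each $\mu_0\in(1/2,1)$ there is $\gamma>0$, depending only on $\mu_0$, with the following property. If $1+2\sqrt{\alpha_D}<\gamma B$, there are a cosine sum $\Phi$ and $\tau,\alpha_0>0$ such that, for $P\ge\alpha_0N$, w.h.p.
\[
\min_{\cO}\cH_\Phi\ge\max_{k\le D}\cH_\Phi(\ff_k)+\tau P .
\]

(b) Let $B<\infty$, $\alpha_D\ge9B^2$ and $\mu_0\ge0.999$. For every $\Phi$ of order $p$ and every $\tau>0$ there is $\alpha_0$ such that, for $P\ge\alpha_0N^{p/2}$, w.h.p.\ $\Gamma_\Phi<\tau$.
\end{theorem}

Thus accurate ground states can be obtained at every load if and only if $B=\infty$. For fixed $\mu_0\ge0.999$ and large finite $B$, the limiting load has order $B^2$. For sparse Gaussian coefficients this is $\rho^{-2}$.

Both constructions are proved in Appendix~\ref{a:non} and rest on one equation for $\varphi(t)=\E e^{itc}$. If no cosine sum separates a feature from its competitors, then
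\begin{equation}\label{e:smooth}
\varphi(t)=\E\Big[e^{-Wt^2/2}\prod_{j\ge1}\varphi(a_jt)\Big].
\end{equation}
Here the $a_j$ are the finite magnetizations of a random competitor, and $W$ is a bounded variable of either sign.

For competitors in $\cO$ we have $\sum_ja_j^2\le1-\gamma$, and iterating Eq.~\eqref{e:smooth} shows that $c$ is a scale mixture with bounded $S$. The iteration is borrowed from the theory of the smoothing transformation \cite{durrett,caliebe}. For competitors in $\partial\cC_k$ we have $a_1=\mu_0$, and Eq.~\eqref{e:smooth} constrains the complex zeros of $\varphi$. This use of zeros follows the classical proof of Cram\'er's decomposition theorem \cite{cramer}.

The separation argument gives no formula for $\Phi$ or $\alpha_0$. For binary coefficients we can be explicit.

\begin{theorem}\label{t:quartic}
Let $c=\pm1$, $v=1+\theta^2$ and $\Phi(x)=-(x^2-3v)^2$. There is an absolute constant $C$ such that, for every $\alpha_D$ and $\mu_0$, if
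\[
P\ge C\,\frac{(1+\alpha_D)^4}{(1-\mu_0)^2}\,N,
\]
then w.h.p.\ $\min_{\cO}\cH_\Phi\ge\cH_\Phi(\ff_k)+\theta^4(1-\mu_0^2)P$ for all but $o(D)$ indices $k$.
\end{theorem}

This energy is that of the RFHM plus a four-body Hebbian term of the opposite sign. For $D\ge N$ the number of patterns has order $D^4/N^3$. The same expression appears, with logarithmic factors, in guarantees for tensor methods in linear ICA \cite{agj}.

\paragraph*{Learning transition.}
The limit on the load found in Ref.~\cite{negri} cannot be moved by changing the separation function alone, within the class studied here. It disappears when the coefficients are non-Gaussian and the function is adapted to them. Sparse Gaussian coefficients are an intermediate case. At large load their features can be protected by barriers, yet configurations uncorrelated with every feature reach energies that are as low to leading order.

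Our negative results have two limitations. They do not cover the exponential memories \cite{demircigil,ramsauer}, whose $\Phi$ depends on $N$ in our normalization. Also, Theorems~\ref{t:gauss}(a) and~\ref{t:ground}(b) do not exclude barriers or gaps that shrink to zero as the dataset grows. Our positive results concern the energy landscape, and we make no claim about the time needed to find a feature from a random start.

\appendix
\onecolumngrid

\section{Gaussian equivalence for all configurations}\label{a:get}

\subsection{Typical features}

Let $F$ be the $D\times N$ matrix with rows $\ff_k$ and columns $x_i$. Put $G=F^{\mathsf T}F/D$, $A=G-I$ and $R=1+2\sqrt{\alpha_D}$, so that $Q(s)=\alpha_Ds^{\mathsf T}As/N$. W.h.p., with deterministic $o(1)$ terms:
\begin{itemize}
\item[(F1)] $\alpha_D\|A\|\le R+o(1)$;
\item[(F2)] $|G_{ij}|\le(\ln N)/\sqrt D$ for all $i\ne j$;
\item[(F3)] for each fixed $r$, the empirical law over sites of any $r$ distinct features is within $o(1)$ of the uniform law on $\{\pm1\}^r$;
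\item[(F4)] $\max_k|Q(\ff_k)-1|=o(1)$.
\end{itemize}
Property (F1) follows from the convergence of the extreme non-zero eigenvalues of $G$ to $(1\pm\alpha_D^{-1/2})^2$ \cite{baiyin}. The others follow from the Hoeffding and Bernstein inequalities and a union bound. Unless we explicitly average over $F$, we condition on a sequence of matrices with these properties. From (F1),
\begin{equation}\label{e:lip}
|Q(s)|\le R+o(1),\qquad|Q(s)-Q(s')|\le(R+o(1))\frac{\|s-s'\|\,\|s+s'\|}{N}.
\end{equation}

\subsection{The law of one overlap}

\begin{lemma}\label{l:get}
For bounded continuous $\Phi$, $\max_s|\E[\Phi(X_1(s))\mid F]-u_\Phi(s)|\to0$.
\end{lemma}

We use two known results, combined as in Ref.~\cite{npr}. The invariance principle \cite{moo} concerns multilinear polynomials of bounded degree and unit variance in independent standardized variables with bounded third moments. If the largest influence tends to zero, replacing the variables by Gaussians changes the distribution function by $o(1)$. The influence of a variable is the sum of the squared coefficients of the monomials containing it. The fourth moment theorem \cite{np,pt} implies that Gaussian chaoses of distinct orders with convergent variances converge jointly to independent Gaussians, provided all non-trivial contractions of each kernel with itself tend to zero.

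\begin{proof}
The tie-breaking coins contribute variance $\mathbb P(\sum_kc_k=0)=o(1)$ to $X_1(s)$, so we may put $\sign(0)=0$. Write $\mathbf c=(c_1,\dots,c_D)$, and let $\circ$ be the entrywise product.

\emph{Step 1: a covariance bound.} Let $\psi(\mathbf c)$ be odd, square integrable, and invariant under permutations of the coordinates. We claim that for large $N$ and all $s$,
\begin{equation}\label{e:cov}
\E\Big(N^{-1/2}\sum_is_i\psi(x_i\circ\mathbf c)\Big)^2\le(\|G\|+1)\,\E\psi^2 .
\end{equation}
For $x\in\{\pm1\}^D$, expand $\psi(x\circ\mathbf c)=\sum_{J\subset[D]}\psi_J(\mathbf c)\prod_{k\in J}x_k$. By the symmetry of $c$, the $\psi_J$ are orthogonal. Their norms depend only on $|J|$ and vanish for even $|J|$. Hence
\[
\E\,\psi(x_i\circ\mathbf c)\psi(x_j\circ\mathbf c)=\sum_{l\text{ odd}}w_lK_l(x_i\circ x_j),\qquad w_l\ge0,\quad\sum_lw_l=\E\psi^2,
\]
where $K_l=e_l/\binom Dl$ and $e_l$ is the elementary symmetric polynomial. It suffices to bound the norms of the matrices $(K_l(x_i\circ x_j))_{ij}$, which have unit diagonal. The matrices for $l$ and $D-l$ are conjugate by a diagonal sign matrix. As $D$ is even, we need only odd $l\le D/2$. For $l=1$ the matrix is $G$.

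Fix $i\ne j$ and put $b=(\ln N)/\sqrt D$, so that $|K_1|\le b$ at $x_i\circ x_j$. The recurrence $(D-l)K_{l+1}=DK_1K_l-lK_{l-1}$ gives $K_3,K_4=O(b^3)$. For $l\le D/4$ it also gives $|K_{l+1}|\le\frac43b|K_l|+\frac13|K_{l-1}|$. Thus $K_l=O(b^3)$ uniformly for $3\le l\le D/4$.

For $D/4\le l\le D/2$, the mean of $K_l^2$ over the cube is $\binom Dl^{-1}$. Moreover $K_l$ is constant on the layer of the cube containing $x_i\circ x_j$, and this layer has measure $e^{-O(\ln^2N)}$. So $K_l(x_i\circ x_j)$ is exponentially small. For all $3\le l\le D/2$ the matrix is therefore within $O(Nb^3)=o(1)$ of the identity, which proves Eq.~\eqref{e:cov}.

\emph{Step 2: polynomial approximation.} Let $E_l=\sqrt{l!}\,D^{-l/2}e_l$. The variables $E_l(\mathbf c)$ are orthogonal, and their norms tend to one. In probability, $D^{-1}\sum_kc_k^2\to1$ and $D^{-j/2}\sum_k|c_k|^j\to0$ for $j\ge3$. Newton's identities then show that $(E_1,E_l)$ converges in law to $(g,\mathrm{He}_l(g)/\sqrt{l!})$.

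By uniform integrability, $\E[\sign(E_1)E_l]$ tends to the normalized Hermite coefficient $\eta_l$ of the sign function. Here $\eta_1=\kappa_1$, $\eta_l=0$ for even $l$, and $\sum_{l\ge3}\eta_l^2=\kappa_*^2$. Thus $\psi=\sign(E_1)-\sum_{l\le L}\eta_lE_l$ has $\E\psi^2\to\sum_{l>L}\eta_l^2$. By Eq.~\eqref{e:cov}, up to an $L^2$ error that is uniformly small for large $L$, we may replace $X_1(s)$ by
\begin{equation}\label{e:poly}
\theta\sum_k\mu_kc_k+\sum_{l=3}^L\frac{\eta_l}{\sqrt{l!}}\sum_{k_1,\dots,k_l\text{ distinct}}T_l(k_1,\dots,k_l)\,c_{k_1}\cdots c_{k_l},\qquad T_l=\frac1{\sqrt N}\sum_is_i\Big(\frac{x_i}{\sqrt D}\Big)^{\otimes l}.
\end{equation}

\emph{Step 3: the limit law.} Let $U_r$ be the matrix with columns $(x_i/\sqrt D)^{\otimes r}$. Schur's inequality gives $\|U_r\|^2=\|G^{\circ r}\|\le\|G\|$. For $1\le r<l$, the flattening of $T_l$ into a $D^r\times D^{l-r}$ matrix is $N^{-1/2}U_r\,\mathrm{diag}(s)\,U_{l-r}^{\mathsf T}$, which has operator norm $O(N^{-1/2})$.

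For $l\ge3$, (F2) gives $\|T_l\|_2^2=s^{\mathsf T}G^{\circ l}s/N\to1$. The entries with two prescribed indices equal have total square $\|T_{l-2}\|_2^2/D=O(1/N)$. The entries with one index fixed also have total square $O(1/N)$, by the flattening bound.

The set $J=\{k:|\mu_k|>N^{-1/4}\}$ has $O(\sqrt N)$ elements. Delete from each $T_l$ the entries with a repeated index or an index in $J$. This changes $T_l$ by $o(1)$ in Frobenius norm, and Eq.~\eqref{e:poly} by $o(1)$ in $L^2$. The contractions of the remaining tensors vanish in the limit, since $\|M^{\mathsf T}M\|_2\le\|M\|\,\|M\|_2$ for each flattening $M$.

What remains of Eq.~\eqref{e:poly} is $\theta\sum_{k\in J}\mu_kc_k$ plus an independent polynomial with vanishing influences. By the two results quoted above, this polynomial is asymptotically Gaussian with variance $\theta^2\sum_{k\notin J}\mu_k^2+\sum_{l=3}^L\eta_l^2$. Letting $L\to\infty$ gives the same limit laws as Eq.~\eqref{e:tilde}. The argument applies along a subsequence of any sequence of configurations, so the convergence is uniform in $s$.
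\end{proof}

\subsection{Finite datasets}

\begin{lemma}\label{l:lln}
Suppose that $\Phi$ is bounded and continuous and $p=2$, or that $B<\infty$ and $\Phi$ has order $p$. For every $\epsilon>0$ there is $\alpha_0$ such that, if $P\ge\alpha_0N^{p/2}$, then w.h.p.\ $\max_s|\cH_\Phi(s)/P+u_\Phi(s)|\le\epsilon$.
\end{lemma}

\begin{proof}
For bounded $\Phi$, Hoeffding's inequality bounds the sampling error at a given $s$ by $\|\Phi\|_\infty\sqrt{2N/P}$, except with probability $2e^{-N}$. A union bound and Lemma~\ref{l:get} finish this case.

For the second case we use the Gaussian H\"older inequality \cite{cdp}. If a centred Gaussian vector $z$ has a correlation matrix of norm at most $\Lambda$, then $\E\prod_i\phi_i(z_i)\le\prod_i\|\phi_i(z_i)\|_{L^\Lambda}$ for non-negative functions $\phi_i$. For Gaussian $c$ and a constant $\Lambda\ge\|G\|$, this gives
\begin{equation}\label{e:subg}
\E[e^{w\cdot\bxi_\nu}\mid F]\le\prod_i\cosh(\Lambda w_i)^{1/\Lambda}\le e^{\Lambda\|w\|^2/2},\qquad w\in\mathbb R^N.
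\end{equation}
For $c_k=\sqrt{S_k}\,g_k$ with $S_k\le B$, condition on the $S_k$. If their average is at least $1/2$, the same bound holds with $\Lambda=2B\|G\|$. The opposite event has probability at most $e^{-D/(2B^2)}$, and $|X_\nu(s)|\le\sqrt N$ always. So $X_\nu(s)$ is sub-Gaussian uniformly in $s$, and $|X_\nu(s)|$ is stochastically dominated by $K(1+|g_\nu|)$ for a constant $K$.

The $\ell_p$ norm of the vector with entries $(K(1+|g_\nu|)-M)_+$ is a $K$-Lipschitz function of $(g_\nu)$. Its mean is at most $\epsilon_MP^{1/p}$, where $\epsilon_M\to0$ as $M\to\infty$. Gaussian concentration gives
\begin{equation}\label{e:tail}
\mathbb P\Big(\Big[\sum_\nu(|X_\nu(s)|-M)_+^p\Big]^{1/p}>\epsilon_MP^{1/p}+Kt\ \Big|\ F\Big)\le e^{-t^2/2}.
\end{equation}
Take $t=\sqrt{2N}$ and a union bound over $s$. For $M\ge1$, clipping the argument of $\Phi$ to $[-2M,2M]$ changes $\Phi(x)$ by at most $C'(|x|-M)_+^p$, with $C'$ independent of $M$. It therefore changes $\cH_\Phi/P$ by at most $C'(\epsilon_M+K\sqrt2\,\alpha_0^{-1/p})^p$. The change in $u_\Phi$ also vanishes as $M\to\infty$, since $\tilde X(s)$ is uniformly sub-Gaussian. Choose $M$ large, then $\alpha_0$ large, and apply the bounded case.
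\end{proof}

\section{Retrieval of one feature: Gaussian coefficients}\label{a:gauss}

\subsection{Reduction to the standard Hopfield model}

We first show that small values of $Q$ are as accessible on the sphere as inside the ball.

\begin{lemma}\label{l:min}
$\min_{\partial\cC_1}Q-\min_{\cC_1}Q\to0$ in probability over $F$.
\end{lemma}

\begin{proof}
Let $F'$ be $F$ without its first row, with columns $y_i$. For $x\in\{\pm1\}^N$ and $\mu\in[\mu_0,1]$, let $w(\mu;x)$ be the minimum of $\|F's\|^2/N^2$ over the sphere of radius $\lfloor(1-\mu)N/2\rfloor$ around $x$. By sign symmetry its law does not depend on $x$.

Let $s$ be a minimizer and $b_i=\sum_{j\ne i}s_jy_j$. Replacing $y_i$ by an independent copy $y_i'$ increases $w$ by at most $2N^{-2}|(y_i'-y_i)\cdot b_i|$. The Efron--Stein inequality and $\E\|F'\|^4=O(N^2)$ give
\[
\mathrm{Var}\,w\le\frac8{N^4}\,\E\Big[\sum_i\|b_i\|^2+\big\|(F'^{\mathsf T}F'-(D-1)I)s\big\|^2\Big]=O(1/N).
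\]

Now obtain $x'$ from $x$ by multiplying its entries by independent signs of mean $\mu_0/\mu$. The minimizer for $w(\mu;x)$ has overlap $\mu_0+o(1)$ with $x'$ w.h.p. Changing $o(N)$ spins changes $\|F's\|^2/N^2$ by $o(1)$, so $w(\mu_0;x')\le w(\mu;x)+o(1)$ w.h.p. Both sides concentrate around means that do not depend on the centre. Since $\ff_1$ is independent of $F'$, it follows that $w(\mu_0;\ff_1)\le w(\mu;\ff_1)+o(1)$ w.h.p.

A finite grid of values of $\mu$ and the same continuity make this uniform on $[\mu_0,1]$. Finally, $Q(s)=\|F's\|^2/N^2+\mu_1^2-\alpha_D$, and $\mu_1^2$ is smallest on the sphere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gauss}(a)]
We have $u_\Phi(s)=\Psi(Q(s))$ with $\Psi(q)=\E\Phi(\sqrt{1+\theta^2q}\,g)$. This function is uniformly continuous on $[-\alpha_D,R+1]$, which contains all values of $Q$.

The sphere $\partial\cC_1$ is connected by moves that flip two spins, and by Eq.~\eqref{e:lip} each move changes $Q$ by $O(N^{-1/2})$. So $Q$ takes on the sphere every value between its minimum and its maximum there, up to $o(1)$. With Lemma~\ref{l:min}, w.h.p.\ every $s\in\cC_1$ has a partner $s'\in\partial\cC_1$ such that
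\[
|Q(s)-Q(s')|\le\Delta_{\rm SHM}+o(1).
\]
Choose $\tau'$ so that $\Psi$ varies by less than $\tau/2$ on intervals of length $2\tau'$, and apply Lemma~\ref{l:lln} with $\epsilon=\tau/4$. Then $\Delta_{\rm SHM}<\tau'$ implies $\Delta_\Phi<\tau$.

For the two power functions, $\Psi(q)$ is a positive multiple of $(1+\theta^2q)^{p/2}$, and $1+\theta^2q\ge\kappa_*^2$. Hence $\Psi'\ge d$ for some $d>0$, and Lemma~\ref{l:lln} gives $\Delta_\Phi\ge d\,\Delta_{\rm SHM}-2\epsilon$. Taking $\epsilon=d\tau/4$ proves the converse.
\end{proof}

\subsection{Large load}

Results of this type are known \cite{loukianova}. We include a short proof of the form we need.

\begin{proof}[Proof of Theorem~\ref{t:gauss}(b)]
Let $Y_i=f_{1i}(A\ff_1)_i$. Given $\ff_1$, the pair $(Y_i,Y_j)$ is a constant plus a sum of independent contributions from the other features. For $i\ne j$, Lyapunov's theorem shows that it converges to a pair of independent $\mathcal N(1/\alpha_D,1/\alpha_D)$ variables. By Chebyshev's inequality, the fraction of sites with $Y_i<-\alpha_D^{-1/2}$ converges in probability to $\mathbb P(g<-1-\alpha_D^{-1/2})\ge\mathbb P(g<-4/3)>0.09$.

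Let $s\in\cC_1$. We have $\|s-\ff_1\|^2\le0.002N$ and $\|A\|\le(7/3+o(1))\alpha_D^{-1/2}$. So at most $0.011N$ sites have $|(A(s-\ff_1))_i|\ge\alpha_D^{-1/2}$, and at most $0.0005N$ have $s_i\ne f_{1i}$. Some site therefore has $s_i(As)_i<0$. As $A$ has zero diagonal, flipping this spin increases $Q$. Hence the maximum over $\cC_1$ is attained on the sphere.
\end{proof}

\subsection{Small datasets}

\begin{proof}[Proof of Theorem~\ref{t:gauss}(c)]
Put $\delta=(1-\mu_0)/2$, $m_\nu(s)=\bxi_\nu\cdot s/N$, $\bar m(s)=\max_\nu|m_\nu(s)|$ and $V(s)=\sum_\nu|m_\nu(s)|^p$. Minimizing $\cH_\Phi$ means maximizing $V$. Apply Eq.~\eqref{e:tail} with $M=0$ and $t=\ln N$, first at $\ff_1$ and then at each $\bxi_\nu$ for the remaining patterns. Since $P=o(N^{p/2})$, w.h.p.
\begin{equation}\label{e:small}
V(\ff_1)=o(1),\qquad\max_\nu\sum_{\nu'\ne\nu}|m_{\nu'}(\bxi_\nu)|^p=o(1).
\end{equation}

Let $H(\delta)$ be the binary entropy in nats, so that $|\cC_1|\le e^{NH(\delta)}$. Fix $s\in\cC_1$ and put $Z_\nu=X_\nu(s)-X_\nu(\ff_1)$. By Eq.~\eqref{e:subg} these independent variables are sub-Gaussian with variance parameter $\sigma^2=4\delta\Lambda$. With $T=\ln N$,
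\[
\E\exp\Big(\frac{Z_\nu^2\mathbf 1_{|Z_\nu|>T}}{4\sigma^2}\Big)\le1+2e^{-T^2/(8\sigma^2)},\qquad
\E\exp\Big(\frac{|Z_\nu|^p\mathbf 1_{|Z_\nu|\le T}}{T^p}\Big)\le1+\frac C{T^p}.
\]
Markov's inequality and a union bound show that w.h.p., for all $s\in\cC_1$,
\[
\sum_\nu Z_\nu^2\mathbf 1_{|Z_\nu|>T}\le8\sigma^2H(\delta)N,\qquad\sum_\nu|Z_\nu|^p\mathbf 1_{|Z_\nu|\le T}\le CP+NT^p=o(N^{p/2}).
\]
Together with $V(\ff_1)=o(1)$, this gives
\begin{equation}\label{e:V}
V(s)\le b\,\bar m(s)^{p-2}+o(1),\qquad b=32\Lambda\delta H(\delta).
\end{equation}

Suppose that a maximizer $s$ of $V$ on $\cC_1$ is not on the sphere, and put $h=\sum_\nu\sign(m_\nu)|m_\nu|^{p-1}\bxi_\nu$. By convexity, flipping spin $i$ changes $V$ by at least $-2ps_ih_i/N$. Hence $s_ih_i\ge0$ for every $i$. For the index $\nu$ attaining $\bar m$, H\"older's inequality and Eq.~\eqref{e:small} give
\[
V(s)=\frac{s\cdot h}N=\frac{\|h\|_1}N\ge\frac{|\bxi_\nu\cdot h|}N\ge\bar m^{p-1}-o(1).
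\]
With Eq.~\eqref{e:V} this implies $\bar m\le b+o(1)$ and $V(s)\le b^{p-1}+o(1)$.

On the other hand, flipping $\lfloor\delta N\rfloor$ spins of $\ff_1$ that disagree with $\bxi_1$ gives $V\ge(2\delta)^p-o(1)$. Since $b=O(\delta^2\ln(1/\delta))$ and $2p-2>p$, this is a contradiction for small $\delta$.
\end{proof}

\section{Retrieval of the features: general coefficients}\label{a:non}

\subsection{Magnetization profiles}

The \emph{profile} of $s$ is the pair $(a,q)$, where $q=Q(s)$ and $a_1\ge a_2\ge\dots$ lists the numbers $|\mu_k(s)|$, padded with zeros. Profiles belong to the space $\mathcal A$ of pairs with $a$ non-negative and non-increasing, $\sum_ja_j^2\le\alpha_D+R+1$, and $|q|\le R+1$. This space is compact and metrizable in the product topology. The characteristic function of $\tilde X(s)$ is
\begin{equation}\label{e:chi}
\chi_{a,q}(t)=e^{-(1+\theta^2q)t^2/2}\prod_{j\ge1}e^{\theta^2a_j^2t^2/2}\varphi(\theta a_jt).
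\end{equation}
For fixed $t$ the $j$th factor is $1+O(a_j^3)=1+O(j^{-3/2})$. Thus $\chi_{a,q}(t)$ is a real continuous function on $\mathcal A$.

A \emph{limit profile} is a limit of profiles along a sequence $N\to\infty$. By (F3) and (F4), the features have the single limit profile $a=(1,0,\dots)$, $q=1$. Its characteristic function is $\chi_*(t)=e^{-t^2/2}\varphi(\theta t)$.

\begin{lemma}\label{l:profile}
Every limit profile has $|q|\le R$ and $\sum_ja_j^2\le1$. There is $\gamma=\gamma(\mu_0)\in(0,1)$ such that $a_1\le\mu_0$ implies $\sum_ja_j^2\le1-\gamma$.
\end{lemma}

\begin{proof}
The bound on $q$ is Eq.~\eqref{e:lip}. Let $\sigma^2=\sum_ja_j^2$ and $Z=\sum_ja_j\epsilon_j$, with independent uniform signs $\epsilon_j$. If $k_1,\dots,k_r$ index the $r$ largest magnetizations in absolute value, then
\[
\sum_{j\le r}a_j|\mu_{k_j}|\le\frac1N\sum_i\Big|\sum_{j\le r}a_j\sign(\mu_{k_j})f_{k_ji}\Big| .
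\]
Use (F3) and then let $r\to\infty$. This gives $\sigma^2\le\E|Z|\le\sigma$. Hence $\sigma\le1$ and $\E(|Z|-1)^2\le1-\sigma^2$.

If $a_1\le\mu_0$, the Cauchy--Schwarz inequality and $\E Z^6\le15$ give
\[
2\sigma^2(\sigma^2-\mu_0^2)\le2\sigma^4-2\sum_ja_j^4=\mathrm{Var}(Z^2)\le\E\big[\,\big||Z|-1\big|\,(|Z|+1)^3\big]\le17\sqrt{1-\sigma^2}.
\]
This fails when $\sigma$ is close enough to $1$.
\end{proof}

Limit profiles of configurations in $\cO$ have $a_1\le\mu_0$. On $\partial\cC_k$ we have $\mu_k\to\mu_0$, while $|\mu_l|\le1-\mu_0+o(1)$ for $l\ne k$, so there $a_1=\mu_0$. The limit profiles of $\cO$ and of the spheres therefore lie, respectively, in the compact sets
\[
\cK_1=\Big\{(a,q)\in\mathcal A:\ \sum_ja_j^2\le1-\gamma,\ |q|\le R\Big\},\qquad\cK_2=\cK_1\cap\{a_1=\mu_0\}.
\]

\subsection{Choosing the separation function}

\begin{lemma}\label{l:sep}
Let $\cK\subset\mathcal A$ be compact and contain all limit profiles of a sequence of non-empty sets $\mathcal S_N$ of configurations. At least one of the following holds.

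(i) There is a random element $(a,q)$ of $\cK$ such that Eq.~\eqref{e:smooth} holds for all real $t$, with $W=q-\sum_ja_j^2$.

(ii) There are a cosine sum $\Phi$ and $\tau,\alpha_0>0$, depending only on $\cK$, $\alpha_D$ and the law of $c$, such that for $P\ge\alpha_0N$, w.h.p.\ $\min_{\mathcal S_N}\cH_\Phi\ge\max_k\cH_\Phi(\ff_k)+\tau P$.
\end{lemma}

\begin{proof}
For a finite set $T\subset\mathbb R$, let $\Pi_T$ be the set of probability measures $\pi$ on $\cK$ such that $\int\chi_{a,q}(t)\,d\pi=\chi_*(t)$ for all $t\in T$. These sets are weakly compact. If all are non-empty, they have a common element by the finite intersection property. Cancelling $e^{-t^2/2}$ and rescaling $t$ by $\theta$ then gives (i).

Otherwise, for some $T$, the vector $(\chi_*(t))_{t\in T}$ lies outside the compact convex set of vectors $(\int\chi_{a,q}(t)\,d\pi)_{t\in T}$. A separating hyperplane gives real numbers $b_t$ and $\tau>0$ with
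\[
\sum_{t\in T}b_t\chi_*(t)\ge4\tau+\max_{(a,q)\in\cK}\sum_{t\in T}b_t\chi_{a,q}(t).
\]
Take $\Phi(x)=\sum_{t\in T}b_t\cos(tx)$. By compactness and continuity, $\min_ku_\Phi(\ff_k)\ge3\tau+\max_{\mathcal S_N}u_\Phi$ for large $N$. Lemma~\ref{l:lln} with $\epsilon=\tau$ gives (ii).
\end{proof}

\subsection{Features as ground states}

\begin{proof}[Proof of Theorem~\ref{t:ground}(a)]
It suffices to show that alternative (i) for $\cK_1$ implies $B\le R/\gamma$.

Attach independent copies $(a^u,W^u)$ of $(a,W)$ to all finite words $u$ of positive integers. Define weights by $\ell_\emptyset=1$ and $\ell_{uj}=\ell_ua^u_j$, so that $\sum_{|u|=n}\ell_u^2\le(1-\gamma)^n$. Iterating Eq.~\eqref{e:smooth} gives
\[
\varphi(t)=\E\Big[e^{-S_nt^2/2}\prod_{|u|=n}\varphi(\ell_ut)\Big],\qquad S_n=\sum_{|u|<n}\ell_u^2W^u .
\]
Expectations and infinite products can be exchanged by dominated convergence, because $|\varphi|\le1$ and $-R-1\le W\le R$.

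Since $|1-\varphi(t)|\le t^2/2$, the product differs from $1$ by at most $t^2(1-\gamma)^n/2$. Also $S_n$ converges uniformly to a bounded variable $S\le R/\gamma$. Therefore $\varphi(t)=\E e^{-St^2/2}$ for every real $t$. If $S$ were negative with positive probability, the right side would diverge as $t\to\infty$. So $S\ge0$, the variable $c$ has the law of $\sqrt S\,g$, and $B\le R/\gamma$.
\end{proof}

\subsection{Barriers at every load}

\begin{proof}[Proof of Theorem~\ref{t:wells}]
We apply Lemma~\ref{l:sep} to $\mathcal S_N=\bigcup_k\partial\cC_k$ and $\cK_2$, and must exclude alternative (i). If $B=\infty$, the previous proof excludes it for every $\mu_0$, since $\cK_2\subset\cK_1$.

Let $B<\infty$. Then $\varphi(t)=\E e^{-St^2/2}$ is entire, with $|\varphi(t)|\le e^{B|t|^2/2}$. If it had no zero, Hadamard's factorization theorem would make it the exponential of a polynomial of degree at most two, and $c$ would be Gaussian. So $\varphi(t_0)=0$ for some complex $t_0\ne0$.

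Since $a_1=\mu_0$ on $\cK_2$, alternative (i) reads
\[
\varphi(t)=\varphi(\mu_0t)\;\E\exp\Big[-\frac{t^2}2\Big(W+\sum_{j\ge2}a_j^2S_j\Big)\Big],
\]
where the $S_j$ are independent copies of $S$. The variable in parentheses is bounded, so both sides are entire and the identity holds on $\mathbb C$. It gives $\varphi(t_0/\mu_0)=0$. But $\varphi$ has finitely many zeros on the segment from $t_0$ to $2t_0$. Thus (i) is possible only for a finite set of values of $\mu_0$, and this set does not depend on $\alpha_D$.
\end{proof}

\subsection{Bounded scale mixtures at large load}

\begin{proof}[Proof of Theorem~\ref{t:ground}(b)]
We first construct configurations that have no finite magnetization and cover a wide range of values of $Q$. In this step $F$ is random. Let
\[
y=\sum_{i\le N/2}x_i,\qquad\zeta_i=\sign(y\cdot x_i)\quad(i>N/2),\qquad z=\sum_{i>N/2}\zeta_ix_i,
\]
with $\sign(0)=1$ here. In probability, $\|y\|^2/N^2\to\alpha_D/2$ and $\|y\|_\infty/N\to0$.

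Given $y$, the vectors $\zeta_ix_i$ are i.i.d., and their second-moment matrix is the identity. Their mean has norm at most $1$, by Bessel's inequality. Its coordinates are $O(\|y\|_\infty/\|y\|)=o(1)$, by the Berry--Esseen theorem. Also $\E[|y\cdot x_i|\mid y]=(\kappa_1+o(1))\|y\|$. The conditional variances of $y\cdot z$ and $\|z\|^2$ are $O(N^3)$. Hence w.h.p.
\[
\frac{2\,y\cdot z}{N^2}=\sqrt{\alpha_D/\pi}+o(1),\qquad\frac{\alpha_D}2-o(1)\le\frac{\|z\|^2}{N^2}\le\frac{\alpha_D}2+\frac14+o(1).
\]

Let $s^\pm$ equal $1$ on the first half of the sites and $\pm\zeta_i$ on the second, so that $Fs^\pm=y\pm z$. Go from $s^+$ to $s^-$ by flipping the second half in order. By Hoeffding's inequality and a union bound, w.h.p.\ $\max_k|\mu_k|=o(1)$ along the whole path. In particular the path lies in $\cO$. By Eq.~\eqref{e:lip}, its values of $Q$ come within $o(1)$ of every point of
\[
I_0=\big[\tfrac14-\sqrt{\alpha_D/\pi},\ \sqrt{\alpha_D/\pi}\,\big].
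\]
The variables $\tilde X(s)$ are uniformly sub-Gaussian, so convergence in law implies convergence of $u_\Phi$. Along the path the limit laws are Gaussian. With $\Psi(q)=\E\Phi(\sqrt{1+\theta^2q}\,g)$, we obtain
\begin{equation}\label{e:out}
\max_{\cO}u_\Phi\ge\max_{I_0}\Psi-o(1).
\end{equation}

Now take a limit profile $(a,q)$ of configurations in the balls $\pm\cC_k$. By (F4) and Eq.~\eqref{e:lip}, $|q-1|\le2R\sqrt{1-\mu_0^2}\le0.09R$. By Eq.~\eqref{e:chi}, the limit law is a mixture of centred Gaussians with variances $1+\theta^2q'$, where
\[
q'=q+\sum_ja_j^2(S_j-1)\in[-0.09R,\ B+0.09R].
\]
We used $\sum_ja_j^2\le1$ and $0\le S_j\le B$. Since $\sqrt{\alpha_D}\ge3B\ge3$ and $1/\sqrt\pi>0.56$, this interval lies in $I_0$. Thus $u_\Phi\le\max_{I_0}\Psi+o(1)$ on all the balls. Together with Eq.~\eqref{e:out} and Lemma~\ref{l:lln} for $\epsilon=\tau/3$, this gives $\Gamma_\Phi<\tau$ w.h.p.
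\end{proof}

\subsection{Binary coefficients}

\begin{proof}[Proof of Theorem~\ref{t:quartic}]
Put $Y(x)=(x^2-3v)^2$. The fourth cumulant of a uniform sign is $-2$, so
\[
\E\,Y(\tilde X(s))=6v^2+3\theta^4(Q(s)-1)^2-2\theta^4\sum_k\mu_k(s)^4 .
\]
The function $\sum_ja_j^4$ is continuous on $\mathcal A$. Hence this expectation tends to $6v^2-2\theta^4$ at the features. By Lemma~\ref{l:profile}, it is at least $6v^2-2\theta^4\mu_0^2-o(1)$ on $\cO$.

The variable $\tilde X(s)$ is sub-Gaussian with variance parameter $1+\theta^2Q(s)\le2v$. So $\E Y(\tilde X(s))^2\le C_0v^4$ for an absolute constant $C_0$. For $Y_M=\min(Y,M)$, Lemma~\ref{l:get} gives, uniformly in $s$,
\[
\E[Y_M(X_1(s))\mid F]\ge\E Y(\tilde X(s))-C_0v^4/M-o(1),\qquad\E[Y_M(X_1(s))^2\mid F]\le2C_0v^4 .
\]
The average of $P$ independent copies of a non-negative variable $U$ falls below $\E U-t$ with probability at most $\exp(-Pt^2/(2\E U^2))$. Take $t=2v^2\sqrt{C_0N/P}$, use a union bound over $s$, and let $M$ grow. Since $Y\ge Y_M$, w.h.p.
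\[
\min_{\cO}\cH_\Phi/P\ge6v^2-2\theta^4\mu_0^2-2v^2\sqrt{C_0N/P}-o(1).
\]

For the energy at a feature we also average over $F$. Given the coefficients and $\ff_1$, the variables $\xi_{\nu i}f_{1i}$, $i\le N$, are independent signs with mean $O(D^{-1/2})$. So $X_\nu(\ff_1)$ has a bounded eighth moment, and $\E(Y-Y_M)(X_\nu(\ff_1))=O(1/M)$. The law of large numbers and Lemma~\ref{l:get} apply to $Y_M$. Letting $M\to\infty$ shows that $\cH_\Phi(\ff_1)/P\to6v^2-2\theta^4$ in probability. By exchangeability and Markov's inequality, w.h.p.\ the same limit holds for all but $o(D)$ features.

For these features, the energy difference per pattern is at least $2\theta^4(1-\mu_0^2)-2v^2\sqrt{C_0N/P}-o(1)$. Since $v/\theta^2=1+\pi\alpha_D/2$, it exceeds $\theta^4(1-\mu_0^2)$ when the constant $C$ in the theorem is large enough.
\end{proof}

\begin{thebibliography}{99}
\bibitem{hopfield} J. J. Hopfield, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).
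\bibitem{ags} D. J. Amit, H. Gutfreund, and H. Sompolinsky, Ann. Phys. \textbf{173}, 30 (1987).
\bibitem{newman} C. M. Newman, Memory capacity in neural network models: rigorous lower bounds, Neural Networks \textbf{1}, 223 (1988).
\bibitem{loukianova} D. Loukianova, Lower bounds on the restitution error in the Hopfield model, Probab. Theory Relat. Fields \textbf{107}, 161 (1997).
\bibitem{gardner} E. Gardner, J. Phys. A \textbf{20}, 3453 (1987).
\bibitem{krotov} D. Krotov and J. J. Hopfield, Dense associative memory for pattern recognition, Adv. Neural Inf. Process. Syst. \textbf{29} (2016).
\bibitem{demircigil} M. Demircigil, J. Heusel, M. L\"owe, S. Upgang, and F. Vermet, J. Stat. Phys. \textbf{168}, 288 (2017).
\bibitem{ramsauer} H. Ramsauer \emph{et al.}, Hopfield networks is all you need, arXiv:2008.02217.
\bibitem{negri} M. Negri, C. Lauditi, G. Perugini, C. Lucibello, and E. M. Malatesta, Storage and learning phase transitions in the Random-Features Hopfield Model, arXiv:2303.16880.
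\bibitem{goldt1} S. Goldt, M. M\'ezard, F. Krzakala, and L. Zdeborov\'a, Phys. Rev. X \textbf{10}, 041044 (2020).
\bibitem{kalaj} S. Kalaj, C. Lauditi, G. Perugini, C. Lucibello, E. M. Malatesta, and M. Negri, Random Features Hopfield Networks generalize retrieval to previously unseen examples, arXiv:2407.05658.
\bibitem{daydream} L. Serricchio \emph{et al.}, Daydreaming Hopfield Networks and their surprising effectiveness on correlated data, arXiv:2405.08777.
\bibitem{pseudo} F. D'Amico \emph{et al.}, Pseudo-likelihood produces associative memories able to generalize, even for asymmetric couplings, arXiv:2507.05147.
\bibitem{achilli} B. Achilli, L. Ambrogioni, C. Lucibello, M. M\'ezard, and E. Ventura, The capacity of modern Hopfield networks under the data manifold hypothesis, preprint (2025).
\bibitem{agliari} E. Agliari, A. Barra, A. Ladiana, and A. Lepre, Exponential capacity in multilayer hetero-associative neural networks, arXiv:2607.29554.
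\bibitem{theriault} R. Th\'eriault and D. Tantari, Dense Hopfield networks in the teacher-student setting, arXiv:2401.04191.
\bibitem{comon} P. Comon, Signal Process. \textbf{36}, 287 (1994).
\bibitem{hyvarinen} A. Hyv\"arinen and E. Oja, Independent component analysis by general nonlinear Hebbian-like learning rules, Signal Process. \textbf{64}, 301 (1998).
\bibitem{agj} A. Anandkumar, R. Ge, and M. Janzamin, Sample complexity analysis for learning overcomplete latent variable models through tensor methods, arXiv:1408.0553.
\bibitem{goldt2} S. Goldt, B. Loureiro, G. Reeves, F. Krzakala, M. M\'ezard, and L. Zdeborov\'a, in \emph{Mathematical and Scientific Machine Learning} (PMLR, 2022), p.~426.
\bibitem{hulu} H. Hu and Y. M. Lu, Universality laws for high-dimensional learning with random features, IEEE Trans. Inf. Theory \textbf{69}, 1932 (2023).
\bibitem{durrett} R. Durrett and T. M. Liggett, Fixed points of the smoothing transformation, Z. Wahrsch. Verw. Gebiete \textbf{64}, 275 (1983).
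\bibitem{caliebe} A. Caliebe and U. R\"osler, Fixed points with finite variance of a smoothing transformation, Stochastic Process. Appl. \textbf{107}, 105 (2003).
\bibitem{cramer} H. Cram\'er, Math. Z. \textbf{41}, 405 (1936).
\bibitem{baiyin} Z. D. Bai and Y. Q. Yin, Ann. Probab. \textbf{21}, 1275 (1993).
\bibitem{npr} I. Nourdin, G. Peccati, and G. Reinert, Invariance principles for homogeneous sums: universality of Gaussian Wiener chaos, Ann. Probab. \textbf{38}, 1947 (2010).
\bibitem{moo} E. Mossel, R. O'Donnell, and K. Oleszkiewicz, Noise stability of functions with low influences: invariance and optimality, Ann. Math. \textbf{171}, 295 (2010).
\bibitem{np} D. Nualart and G. Peccati, Ann. Probab. \textbf{33}, 177 (2005).
\bibitem{pt} G. Peccati and C. A. Tudor, Gaussian limits for vector-valued multiple stochastic integrals, in \emph{S\'eminaire de Probabilit\'es XXXVIII} (Springer, 2005), p.~247.
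\bibitem{cdp} W.-K. Chen, N. Dafnis, and G. Paouris, Improved H\"older and reverse H\"older inequalities for Gaussian random vectors, Adv. Math. \textbf{280}, 643 (2015).
\end{thebibliography}

\end{document}
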